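\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bwt}{\widetilde{\boldsymbol{w}}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\cw}{{\scriptstyle\mathcal{W}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
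\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\prox}{\operatorname{prox}}

\begin{document}

\title{Fundamental limits of agent-wise learning\\ over multitask graphs with non-smooth regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how accurately every agent of a large network can learn its own block of the minimizer of a multitask cost with $\ell_1$-norm co-regularization. The known guarantee that is free of the network size $K$ is a mean-square error of $O(\mu+\eta^2)$, where $\mu$ is the step-size and $\eta$ is the regularization strength. It is small only when $\eta$ is small. We show that the optimal rate is set by the dimension $d$ of the network and by a critical exponent $q^\star\in(2,\infty]$ of the costs, namely, the supremum of the $q$ for which their gradient flows contract a common weighted $\ell_q$-norm. With $n\gtrsim\eta^{-2}$ samples per agent, the minimax mean-square error of the worst agent is
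$\min\{\eta^2,\,K^{2/q^\star}/n,\,(n\eta^2)^{d/q^\star}/n\}$,
up to an arbitrarily small change in the exponents. The rate is attained by a decentralized streaming strategy with one broadcast per iteration. The lower bound holds for all estimators, including centralized ones, on regular grids with uniform weights. For fixed $\eta$, agent-wise consistency uniformly in $K$ is therefore always possible in dimensions one and two, but can be impossible in dimension three when the features are correlated. In that case no algorithm improves on the $O(\mu+\eta^2)$ guarantee, even though the error averaged over the network can be made $O(\mu)$.
\end{abstract}

\begin{IEEEkeywords}
Decentralized learning, multitask graph, non-smooth regularization, mean-square-error stability, minimax lower bound, large networks.
\end{IEEEkeywords}

\section{Introduction}

Networks of sensors, hospitals or personal devices often need one model per agent. Multitask learning lets such agents help one another by adding to the sum of their costs a penalty on the differences between neighboring models. Quadratic penalties suit models that vary smoothly over the graph~\cite{nassif2020}. Non-smooth penalties, the $\ell_1$-norm in particular, suit models that agree exactly in many entries whose positions are unknown~\cite{nassif2016,hallac2015,zgheib2025}.

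Since each agent uses only its own model, a useful guarantee should hold at every agent. It should also not deteriorate when more agents join the network. Zgheib, Calatroni, Antonini and Nassif~\cite{zgheib2025} proved a guarantee with both properties for a decentralized stochastic proximal strategy. Their analysis bounds the steady-state mean-square distance between each agent and its block of the regularized minimizer by $O(\mu+\eta^2)$. They obtain the usual $O(\mu)$ accuracy by taking $\eta$ of order $\mu^\alpha$ with $\alpha\ge 1/2$.

In that regime the regularizer moves the minimizer by only $O(\sqrt\mu)$, so agents that never communicate satisfy a bound of the same order. The question left open is whether every agent can learn its block when the regularizer has a larger effect, for instance when $\eta$ is fixed. One might expect a better analysis, or a better algorithm, to remove the term $\eta^2$. It can indeed be removed from the error averaged over the network.

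We show that in general it cannot be removed at each agent, and we determine how far it can be reduced. For $\eta=\mu^\alpha$ with $0\le\alpha<1/2$, the best agent-wise guarantee that is free of the network size, on networks of dimension $d$, has the exponent
\begin{equation}
\label{eq:exponent}
\vartheta^\star=1-(1-2\alpha)\min\left\{1,\frac{d}{q^\star}\right\}
\end{equation}
in $\mu$. The number $q^\star$ depends only on the Hessians of the costs. It is infinite for scalar tasks and for weakly correlated features, and it approaches $2$ for ill-conditioned ones. When $d\ge q^\star$, formula~\eqref{eq:exponent} gives $\vartheta^\star=2\alpha$, which is the exponent found in~\cite{zgheib2025}.

Two effects combine to produce this limit. First, many agents whose links sit at the kink of the $\ell_1$-norm exert a total force that cannot be estimated accurately, because the estimation errors do not average out. This leaves a small uncertainty in the common value of a large cluster of agents. Second, the $\ell_1$-norm creates different clusters for different entries of the model. With correlated features, a shift of a large cluster in one entry can cause a larger shift of a smaller, overlapping cluster in another entry. A chain of such clusters amplifies the uncertainty and concentrates it on a few agents. We show by convex duality that the best such chain fed by $N$ agents has a gain of about $N^{1/q^\star}$.

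\noindent\textbf{Notation.} Boldface letters denote random quantities. We write $[x]_m$ or $x_m$ for the $m$-th entry of a vector, $e_m$ for the $m$-th basis vector, $\|\cdot\|$ for the Euclidean norm, $\col\{\cdot\}$ for stacking, and $(t)_+=\max\{t,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the network size, the step-size, the regularization strength or the number of samples.

\section{Problem formulation and decentralized proximal-averaging approach}

\subsection{Problem formulation}

A connected undirected graph links $K$ agents, and $\cN_k$ is the set of neighbors of agent $k$, without $k$ itself. Agent $k$ has a strongly convex risk $J_k:\mathbb{R}^M\to\mathbb{R}$ with minimizer $w_k^o$, which we call its local model. As in~\cite{zgheib2025}, the goal of agent $k$ is the $k$-th block $w^o_{k,\eta}$ of
\begin{equation}
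\label{eq:global}
\cw^o_\eta\triangleq\arg\min_{\cw}\left\{J^{\rm glob}(\cw)\triangleq\sum_{k=1}^K J_k(w_k)+\frac{\eta}{2}\sum_{k=1}^K\sum_{\ell\in\cN_k}p_{k\ell}\,f(w_k-w_\ell)\right\},
\end{equation}
where $\cw=\col\{w_k\}$ and $f(x)=\sum_{m=1}^M h(x_m)$ for an even convex function $h$. The main example is $h(t)=|t|$. The weights $p_{k\ell}=p_{\ell k}>0$ and the strength are normalized by\footnote{Any fixed upper bounds can be brought to this form by rescaling $\eta$ and the costs. This leaves $q^\star$ unchanged.}
\begin{equation}
\label{eq:normalization}
\sum_{\ell\in\cN_k}p_{k\ell}\le1,\qquad 0<\eta\le1 .
\end{equation}
The subgradients of $J^{\rm glob}$ at $\cw$ are the vectors
\begin{equation}
\label{eq:subgradient}
\col\Big\{\nabla J_k(w_k)+\eta\sum_{\ell\in\cN_k}p_{k\ell}\,g_{k\ell}\Big\},\qquad g_{k\ell}=-g_{\ell k}\in\partial f(w_k-w_\ell).
\end{equation}

\subsection{Decentralized stochastic proximal-averaging approach}

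At iteration $i$, agent $k$ forms from its new data an approximate gradient
$\widehat{\nabla J_k}(w)=\nabla J_k(w)-\bs_{k,i}(w)$, where $\bs_{k,i}$ is the gradient noise. We analyze the strategy
\begin{subequations}
\label{eq:algorithm}
\begin{align}
\bpsi_{k,i}&=\bw_{k,i-1}-\mu\widehat{\nabla J_k}(\bw_{k,i-1}),\label{eq:self}\\
\bw_{k,i}&=\bpsi_{k,i}-\sum_{\ell\in\cN_k}p_{k\ell}\,\chi(\bpsi_{k,i}-\bpsi_{\ell,i}),\label{eq:social}
\end{align}
\end{subequations}
where $\chi(x)\triangleq x-\prox_{\mu\eta f}(x)$ and $\prox_{\gamma f}(x)=\arg\min_{x'}\{f(x')+\|x'-x\|^2/(2\gamma)\}$. For the $\ell_1$-norm, $\chi$ clips each entry to $[-\mu\eta,\mu\eta]$.

The self-learning step~\eqref{eq:self} and the transmitted messages are those of~\cite{zgheib2025}. The social-learning step~\eqref{eq:social} averages one proximal operator per link, whereas~\cite{zgheib2025} applies the proximal operator of the sum over links. With this change the two ends of a link receive opposite corrections, a property that our analysis needs.

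\subsection{Related work and contributions}

To our knowledge, two kinds of error bounds are available for problem~\eqref{eq:global}. The recursion in~\cite[Theorem~1]{zgheib2025} gives $O(\mu+\eta^2)$ at each agent. Euclidean analyses, such as that of the stochastic subgradient method in~\cite[Theorem~2]{peng2021}, give a total squared error of $O(K\mu)$, and hence $O(K\mu)$ at each agent. Last-iterate rates for the objective value appear in~\cite{vaidyan2026}. Other works measure the distance to a true clustered model. They give aggregate bounds for vector tasks~\cite{sarcheshmehpour2023,li2026}, or entry-wise bounds for scalar signals on chains and planar grids~\cite{zhang2022,zhang2026}. The effect studied here does not arise for scalar signals.

Several of our tools come from earlier work. Step~\eqref{eq:social} is a proximal average~\cite{yu2013}, and for the $\ell_1$-norm it is an entry-wise form of clipped gossip~\cite{he2022}. Aminzare and Sontag~\cite{aminzare2013} showed that diffusive coupling preserves contraction in diagonally weighted $\ell_q$-norms, and related dissipativity conditions are known for differential operators~\cite{cialdea2005}. Our chain of clusters is inspired by singular solutions of elliptic equations and systems~\cite{meyers1963,degiorgi1968} and by staircase laminates~\cite{faraco2003}. Lower bounds for non-smooth functionals through two nearly indistinguishable priors were developed in~\cite{lepski1999,cai2011}. The contributions of this work are the following:
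\begin{itemize}
\item First, we bound the error of each agent under strategy~\eqref{eq:algorithm}, on any graph, in terms of the number of agents within any radius $R$ of it (Theorem~\ref{thm:upper}). The choice $R=1$ returns $O(\mu+\eta^2)$. The choice $R=\infty$ gives $O(K^{2/q}\mu)$ for every $q<q^\star$, which always improves on $O(K\mu)$ by a power of $K$.
\item Second, we prove that no estimator can improve the resulting exponents (Theorem~\ref{thm:lower}). This is the main result. It applies to every family of Hessians with finite $q^\star$ and in every dimension.
\item Finally, we deduce the optimal rate~\eqref{eq:exponent} and examine $q^\star$ in examples. With five features of pairwise correlation $0.9$ on a three-dimensional grid, the condition $\alpha\ge1/2$ of~\cite{zgheib2025} is necessary for any algorithm to be $O(\mu)$-accurate at all agents uniformly in $K$.
\end{itemize}

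\section{Agent-wise mean-square-error stability}
\label{sec:upper}

This section bounds the error $\bwt_{k,i}\triangleq\bw_{k,i}-w^o_{k,\eta}$ of strategy~\eqref{eq:algorithm}. Throughout the paper, $\cH$ is a fixed non-empty compact set of symmetric positive-definite $M\times M$ matrices.

\begin{assumption}[Conditions on the individual costs]
\label{ass:costs}
Each $J_k$ is twice continuously differentiable, and its Hessian at every point has the form $tH$ with $t\in[1,2]$ and $H\in\cH$.
\end{assumption}

We let $\nu>0$ and $\delta$ be lower and upper bounds on the eigenvalues of all these matrices. Taking for $\cH$ all matrices with spectrum in a given interval gives the usual setting, which includes quadratic and regularized logistic risks. Taking a single matrix describes agents whose features have a common correlation structure and agent-dependent power.

\begin{definition}[Critical exponent]
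An exponent $q\ge2$ is \emph{admissible} if there are weights $a_1,\ldots,a_M>0$ such that
\begin{equation}
\label{eq:admissible}
\sum_{m=1}^M a_m|x_m|^{q-2}x_m\,[Hx]_m>0\qquad\text{for all }x\ne0,\ H\in\cH .
\end{equation}
The \emph{critical exponent} $q^\star$ is the supremum of the admissible exponents.
\end{definition}

Condition~\eqref{eq:admissible} says that $\sum_m a_m|x_m|^q$ decreases along the flows $\dot x=-Hx$.

\begin{lemma}[Admissible exponents]
\label{lem:interval}
If~\eqref{eq:admissible} holds with $\ge$ in place of $>$ for some $q>2$ and some positive weights, then every exponent in $[2,q)$ is admissible. In particular, every exponent in $[2,q^\star)$ is admissible. Moreover, $q^\star>2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:exponent}.
\end{proof}

\begin{assumption}[Conditions on the gradient noise]
\label{ass:noise}
Let $\cF_{i-1}$ be generated by all iterates up to time $i-1$. For a given $q\ge2$, there are constants $\beta_s,\sigma_s$ such that, for every $k$ and every $\cF_{i-1}$-measurable $\bw$,
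\begin{equation}
\expec[\bs_{k,i}(\bw)\mid\cF_{i-1}]=0,\qquad
\expec[\|\bs_{k,i}(\bw)\|^q\mid\cF_{i-1}]\le\beta_s^q\|\bw-w_k^o\|^q+\sigma_s^q .
\end{equation}
\end{assumption}

\begin{assumption}[Conditions on the co-regularizer]
\label{ass:regularizer}
The function $h$ is even, convex and $1$-Lipschitz.
\end{assumption}

For $R\in[1,\infty]$, let $\cB_k(R)$ be the set of agents at graph distance less than $R$ from agent $k$. The initial iterates are deterministic, and $D_0\triangleq\max_k\|w_{k,0}-w^o_{k,\eta}\|$.

\begin{theorem}[Agent-wise mean-square-error stability]
\label{thm:upper}
Let Assumptions~\ref{ass:costs}--\ref{ass:regularizer} hold with $2\le q<q^\star$. There are constants $\mu_0,c,C>0$, depending only on $\cH,q,\beta_s,\sigma_s$, such that for every network, every $\mu\le\mu_0$, every agent $k$ and every $R\in[1,\infty]$, strategy~\eqref{eq:algorithm} satisfies
\begin{equation}
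\label{eq:upper}
\boxed{\ \expec\|\bwt_{k,i}\|^2\le C\,|\cB_k(R)|^{2/q}\left[(1-c\mu)^iD_0^2+\mu+\frac{\eta^2}{R^2}\right]\ }
\end{equation}
and
\begin{equation}
\label{eq:average}
\limsup_{i\to\infty}\frac1K\sum_{k=1}^K\expec\|\bwt_{k,i}\|^q\le C\mu^{q/2}.
\end{equation}
With step-sizes $\mu_i=\bar\mu/(i+i_0)$ for suitable constants $\bar\mu,i_0$, bound~\eqref{eq:upper} holds at time $i=n$ with the bracket replaced by $(1+D_0^2)/n+\eta^2/R^2$.
\end{theorem}

\begin{proof}
Let $\Phi(x)=\sum_m a_m|x_m|^q$ with weights satisfying~\eqref{eq:admissible}. This function is convex and comparable to $\|x\|^q$. By compactness and homogeneity, there is $c_0>0$ such that
\begin{equation}
\label{eq:dissipation}
\nabla\Phi(x)^\top Hx\ge c_0\Phi(x)
\end{equation}
for all Hessians $H$ allowed by Assumption~\ref{ass:costs}, and hence for their averages. Taylor's formula gives
\begin{equation}
\label{eq:taylor}
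\Phi(x+x')\le\Phi(x)+\nabla\Phi(x)^\top x'+C\left(\|x\|^{q-2}\|x'\|^2+\|x'\|^q\right).
\end{equation}
Put $\gamma=\mu\eta$. Choose $g^o_{k\ell}$ that make~\eqref{eq:subgradient} vanish at $\cw^o_\eta$. Their entries lie in $[-1,1]$, so $\|w^o_{k,\eta}-w_k^o\|\le\sqrt M/\nu$. Define
\begin{equation}
\label{eq:psio}
\psi_k^o\triangleq w^o_{k,\eta}-\mu\nabla J_k(w^o_{k,\eta})=w^o_{k,\eta}+\gamma\sum_{\ell\in\cN_k}p_{k\ell}g^o_{k\ell},\qquad \bz_k\triangleq\bpsi_{k,i}-\psi_k^o .
\end{equation}

\emph{Self-learning step.} By the mean-value theorem,
$\bz_k=\bwt_{k,i-1}-\mu\boldsymbol{H}\bwt_{k,i-1}+\mu\bs_{k,i}(\bw_{k,i-1})$,
where $\boldsymbol{H}$ is an $\cF_{i-1}$-measurable average of Hessians. From~\eqref{eq:dissipation}, \eqref{eq:taylor} and Assumption~\ref{ass:noise},
\[
\expec[\Phi(\bz_k)\mid\cF_{i-1}]\le(1-c_0\mu+C\mu^2)\Phi(\bwt_{k,i-1})+C\mu^2\|\bwt_{k,i-1}\|^{q-2}+C\mu^q .
\]
For any $\epsilon>0$ and $t\ge0$, Young's inequality gives
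\begin{equation}
\label{eq:young}
\mu\,t^{q-2}\le\epsilon t^q+C_\epsilon\mu^{q/2},\qquad \frac{\eta}{R}\,t^{q-1}\le\epsilon t^q+C_\epsilon\left(\frac\eta R\right)^q .
\end{equation}
Therefore, for small enough $\mu_0$,
\begin{equation}
\label{eq:selfbound}
\expec\Phi(\bz_k)\le\left(1-\frac{c_0\mu}{2}\right)\expec\Phi(\bwt_{k,i-1})+C\mu^{1+q/2}.
\end{equation}

\emph{Social-learning step.} Let $\bxi_{k\ell}=\chi(\bpsi_{k,i}-\bpsi_{\ell,i})-\gamma g^o_{k\ell}$. Then $\bxi_{k\ell}=-\bxi_{\ell k}$, its entries are at most $2\gamma$ in modulus, and $\bwt_{k,i}=\bz_k-\sum_\ell p_{k\ell}\bxi_{k\ell}$. By~\eqref{eq:normalization} and Jensen's inequality,
\begin{equation}
\label{eq:jensen}
\Phi(\bwt_{k,i})\le\Phi(\bz_k)+\sum_{\ell\in\cN_k}p_{k\ell}\bDelta_{k\ell},\qquad
\bDelta_{k\ell}\triangleq\Phi(\bz_k-\bxi_{k\ell})-\Phi(\bz_k).
\end{equation}
We claim that
\begin{equation}
\label{eq:link}
\bDelta_{k\ell}\le C\gamma(\|\bz_k\|+\gamma)^{q-1},\qquad
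\bDelta_{k\ell}+\bDelta_{\ell k}\le C\gamma^2(\|\bz_k\|+\gamma)^{q-2}.
\end{equation}
The first bound follows from the mean-value theorem. For the second, fix an entry $m$, and write $z,z',\xi$ for the $m$-th entries of $\bz_k,\bz_\ell,\bxi_{k\ell}$. The contribution of this entry is $a_m$ times
\begin{equation}
\label{eq:fourpoints}
|z-\xi|^q+|z'+\xi|^q-|z|^q-|z'|^q .
\end{equation}
Since $\chi(x)\in\gamma\,\partial f(x-\chi(x))$, the number $\xi/\gamma$ is a difference of subgradients of $h$ at two points. By~\eqref{eq:psio}, the difference of these points is within $3\gamma$ of $z-z'$. Suppose that $|z-z'|\ge4\gamma$. Then the monotonicity of $\partial h$ gives $\xi(z-z')\ge0$. As $|\xi|\le|z-z'|$, both $z-\xi$ and $z'+\xi$ lie between $z$ and $z'$, and~\eqref{eq:fourpoints} is non-positive by convexity. Suppose instead that $|z-z'|<4\gamma$. Then all four points are within $6\gamma$ of $z$. When we expand around $z$, the terms of orders zero and one cancel, and the rest is at most $C\gamma^2(|z|+\gamma)^{q-2}$. This proves~\eqref{eq:link}.

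\emph{Localization.} Fix the agent $k_0$ of interest, and let $\cB=\cB_{k_0}(R)$. Define
\[
\zeta_k=\left(1-\frac{\operatorname{dist}(k,k_0)}{R}\right)_+,\qquad
V_i=\sum_{k=1}^K\zeta_k^q\,\expec\Phi(\bwt_{k,i}),\qquad
\boldsymbol{t}_k=\zeta_k(\|\bz_k\|+\gamma).
\]
Consider a link with an endpoint in $\cB$, labeled so that $\zeta_k\ge\zeta_\ell$. Then $k\in\cB$ and $0\le\zeta_k^q-\zeta_\ell^q\le q\zeta_k^{q-1}/R$. By~\eqref{eq:link},
\begin{align}
\zeta_k^q\bDelta_{k\ell}+\zeta_\ell^q\bDelta_{\ell k}
&=\zeta_\ell^q(\bDelta_{k\ell}+\bDelta_{\ell k})+(\zeta_k^q-\zeta_\ell^q)\bDelta_{k\ell}\notag\\
&\le C\mu\left(\mu\,\boldsymbol{t}_k^{q-2}+\frac\eta R\,\boldsymbol{t}_k^{q-1}\right)\notag\\
&\overset{\rm(a)}\le\frac{c_0\mu}{4}\,\zeta_k^q\Phi(\bz_k)+C\mu\left(\mu^{q/2}+(\eta/R)^q\right),\label{eq:weightedlink}
\end{align}
where (a) uses~\eqref{eq:young} with a small $\epsilon$, together with $\boldsymbol{t}_k^q\le C\zeta_k^q\Phi(\bz_k)+C\mu^q$. Now multiply~\eqref{eq:jensen} by $\zeta_k^q$, sum over $k$, and apply~\eqref{eq:weightedlink} to each link. Using~\eqref{eq:normalization} and then~\eqref{eq:selfbound}, we obtain
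\begin{equation}
\label{eq:recursion}
V_i\le\left(1-\frac{c_0\mu}{4}\right)V_{i-1}+C\mu\,|\cB|\left(\mu^{q/2}+(\eta/R)^q\right).
\end{equation}
We have $V_0\le C|\cB|D_0^q$, and $\expec\|\bwt_{k_0,i}\|^2\le CV_i^{2/q}$ because $\zeta_{k_0}=1$. Iterating~\eqref{eq:recursion} gives~\eqref{eq:upper}. The case $R=\infty$, where all $\zeta_k=1$, gives~\eqref{eq:average}.

The definition of $V_i$ does not involve the step-size, so~\eqref{eq:recursion} also holds with $\mu=\mu_i$. Take $\bar\mu=4q/c_0$ and $i_0\ge\max\{q,\bar\mu/\mu_0\}$. The product of the contraction factors from time $i+1$ to time $n$ is at most $((i+i_0+1)/(n+i_0+1))^q$. Summing the contributions of all times gives $V_n\le C|\cB|\,[(1+D_0^q)n^{-q/2}+(\eta/R)^q]$, which proves the last statement.
\end{proof}

Suppose that the network has dimension $d$, in the sense that $|\cB_k(R)|\le CR^d$ for all $k$ and $R\ge1$. Suppose also that $D_0\le C$ and $n\eta^2\ge1$. The three choices $R=1$, $R=\infty$ and $R=\eta\sqrt n$ show that, after $n$ iterations with decaying step-sizes, every agent has mean-square error at most $C\cE_q$, where
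\begin{equation}
\label{eq:rate}
\cE_q\triangleq\min\left\{\eta^2,\ \frac{K^{2/q}}{n},\ \frac{(n\eta^2)^{d/q}}{n}\right\}.
\end{equation}

\section{Minimax lower bound for $\ell_1$-norm co-regularization}
\label{sec:lower}

We now show that~\eqref{eq:rate} cannot be improved beyond $q=q^\star$. Let $h(t)=|t|$. The \emph{$d$-dimensional grid of range $2b$} has $K=L^d$ agents at the points of $\{1,\ldots,L\}^d$. Two agents are linked when their $\ell_\infty$-distance is at most $2b$, and all links have the weight $p=(4b+1)^{-d}$.

We use the following mean-square-error (MSE) network. Agent $k$ observes
\begin{equation}
\label{eq:data}
\by_k(i)=\bu_{k,i}^\top w_k^o+\bv_k(i),\qquad i=1,\ldots,n .
\end{equation}
The noise $\bv_k(i)$ is standard Gaussian, $\bu_{k,i}$ is $H_k^{1/2}$ times a vector of uniform random signs, and all these variables are independent. The covariance $H_k$ has the form required by Assumption~\ref{ass:costs}. The cost is $J_k(w)=\frac12\expec(\by_k(i)-\bu_{k,i}^\top w)^2$, so that $\nabla J_k(w)=H_k(w-w_k^o)$. Its instantaneous gradient satisfies Assumption~\ref{ass:noise} for every $q$. An \emph{estimator} $\widehat\bw_k$ may use the data of all agents and may know $\eta$, the graph and all the $H_k$.

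\begin{theorem}[Minimax lower bound]
\label{thm:lower}
Let $d\ge1$ be an integer and let $q'>q^\star$. There are an integer $b$ and constants $c,C>0$, depending only on $\cH,d,q'$, with the following property. On the $d$-dimensional grid of range $2b$, whenever $K\ge C$ and $n\eta^2\ge C$, the covariances $H_k$ can be chosen so that all estimators satisfy
\begin{equation}
\label{eq:lower}
\boxed{\ \sup_{\max_\ell\|w_\ell^o\|\le C}\ \max_{1\le k\le K}\ \expec\|\widehat\bw_k-w^o_{k,\eta}\|^2\ \ge\ c\,\cE_{q'}\ }
\end{equation}
\end{theorem}

The proof occupies the rest of this section. We construct two priors on the local models that generate nearly the same data, but whose regularized minimizers are far apart at a few agents. Fix $q\in(q^\star,q')$.

\subsection{A chain of overlapping clusters}

The failure of~\eqref{eq:admissible} has the following dual certificate.

\begin{lemma}[Balanced family]
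\label{lem:balance}
Let $q>q^\star$. There are a non-empty set $\cI\subseteq\{1,\ldots,M\}$, a number $r>1$, an integer $D$, and a finite list of triples $(x^\tau,H^\tau,\lambda_\tau)\in\mathbb{R}^M\times\cH\times[1,1.1]$ such that:
\begin{enumerate}
\item for $m\notin\cI$, we have $x^\tau_m=[H^\tau x^\tau]_m=0$;
\item for $m\in\cI$, we have $|x_m^\tau|=r^{l_m^\tau}$ with $l_m^\tau\in\{0,\ldots,D\}$;
\item for $m\in\cI$ and for each choice of sign,
\begin{equation}
\label{eq:balance}
\sum_{\tau:\ \pm x_m^\tau>0}\lambda_\tau|x_m^\tau|^{q-1}[H^\tau x^\tau]_m=0 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:exponent}.
\end{proof}

Let $T>D$ be an integer, to be chosen later, and define
\[
R_j=r^{qj/d},\qquad N=R_T^d=r^{qT},\qquad Q_j=\big([R_j,\Lambda R_j]\cap\mathbb{Z}\big)^d,\quad j=0,\ldots,T .
\]
We call the points of $\mathbb{Z}^d$ \emph{sites} and the index $j$ the \emph{level}. The constant $\Lambda$ is taken large enough for two properties to hold. The ratio of $|Q_j|$ to $(\Lambda-1)^dr^{qj}$ lies in $[0.9,1.1]$, and any $D+1$ consecutive cubes share at least half of the sites of the first one.

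For each $\tau$ and $j$, we create a \emph{group} of \emph{core agents}, one at each site of $Q_j$. An agent $k$ of this group receives a vector $x^{(k)}$ and a covariance $H_k$, given by
\begin{equation}
\label{eq:core}
x^{(k)}=r^{-j}x^\tau,\qquad H_k=t_{\tau,j}H^\tau,\qquad t_{\tau,j}=\frac32\,\lambda_\tau\frac{(\Lambda-1)^dr^{qj}}{|Q_j|}\in[1,2].
\end{equation}

For $m\in\cI$, an \emph{$m$-cluster} $\cC$ is the set of all core agents with a common value $[x^{(k)}]_m=x_\cC$. This value has the form $\pm r^{-l}$ with $-D\le l\le T$, and we call $l$ the index of the cluster. The cluster is the union of the groups $(\tau,j)$ with $\pm x_m^\tau>0$ and $j=l+l_m^\tau\in[0,T]$. We call it \emph{inner} if $l<0$, \emph{outer} if $l>T-D$, and \emph{balanced} otherwise. In a balanced cluster the restriction $j\in[0,T]$ removes no group. Hence~\eqref{eq:core} and~\eqref{eq:balance} give
\begin{equation}
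\label{eq:clusterbalance}
\sum_{k\in\cC}[H_kx^{(k)}]_m=\frac32(\Lambda-1)^dr^{(q-1)l}\sum_{\tau:\ \pm x_m^\tau>0}\lambda_\tau|x_m^\tau|^{q-1}[H^\tau x^\tau]_m=0 .
\end{equation}
Thus, displacing every agent by $x^{(k)}$ creates no net force on any balanced cluster. There are at most $C$ inner clusters, each with at most $C$ agents. There are at most $C$ outer clusters, each with between $cN$ and $CN$ agents.

Forces can be evened out inside a cluster at a cost proportional to its diameter.

\begin{lemma}[Routing inside a cluster]
\label{lem:routing}
Let $\cC$ be a cluster of index $l$, and let $\{\rho_k\}_{k\in\cC}$ be real numbers with mean $\bar\rho$. There are numbers $\phi_{k\ell}=-\phi_{\ell k}$, non-zero only for agents of $\cC$ at equal or adjacent sites, such that
\[
\sum_{\ell}\phi_{k\ell}=\rho_k-\bar\rho,\qquad|\phi_{k\ell}|\le CR_l\max_{k\in\cC}|\rho_k| .
\]
\end{lemma}
\begin{proof}
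See Appendix~\ref{app:routing}.
\end{proof}

\subsection{The network and the local models}

In each outer cluster $\cC$, select one group. At each site of this group whose coordinates are all multiples of $3$, add a new agent $k'$, called a \emph{probe} of $\cC$. The agent of the selected group at the same site is the \emph{anchor} of $k'$. For large $N$, each outer cluster has between $cN$ and $CN$ probes.

A site belongs to a bounded number of cubes, so it hosts at most $b^d$ agents for some constant integer $b$. We place the agents of site $s$ at distinct points of the cell $b(s-\mathbf{1})+\{1,\ldots,b\}^d$. They fit into the grid when $N\le cK$. With range $2b$, agents at equal or adjacent sites are linked, while two probes of the same cluster are not. The remaining grid points are \emph{idle} agents, for which we set $x^{(k)}=0$. Probes and idle agents receive one fixed covariance $H^0\in\cH$. Define
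\begin{equation}
\label{eq:direction}
\kappa_m=\frac{1}{[(H^0)^{-1}]_{mm}}\in[\nu,\delta],\qquad \hat e_m=\kappa_m(H^0)^{-1}e_m ,
\end{equation}
so that $[\hat e_m]_m=1$ and $H^0\hat e_m=\kappa_me_m$.

We next choose a reference configuration $\{\bar w_k\}$ in which the clusters are fused. For each entry $m$, we partition the agents into \emph{classes}. Each $m$-cluster, together with its probes, forms one class, and every other agent forms a class by itself. The classes can be colored with integers in $[1,C]$ so that linked classes get different colors. Indeed, the classes of two clusters can be linked only if their indices differ by at most a constant, so we color them by sign and periodically in the index. We then color the single agents greedily, which is possible because the degree is bounded. Let $[\bar w_k]_m$ be the color of the class of $k$.

The reference subgradients are $[\bar g_{k\ell}]_m=\sign([\bar w_k-\bar w_\ell]_m)$, where $\sign(0)=0$, with one exception. If $k'$ is a probe of an $m$-cluster and $\ell$ is a neighbor of $k'$ in that cluster, we set $[\bar g_{k'\ell}]_m=-[\bar g_{\ell k'}]_m=1$. Each probe is therefore on the point of detaching from its cluster.

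Let $\sigma=(nM\delta)^{-1/2}$ and $\varpi=\sigma/\sqrt{2\pi}$. We define the local models by the equations
\begin{align}
H_k(\bar w_k-w_k^o)+\eta p\sum_{\ell\in\cN_k}\bar g_{k\ell}&=-\varpi\sum_{m\in\cI_k}\kappa_me_m &&\text{if $k$ is not a probe},\label{eq:modelcore}\\
H^0(\bar w_{k'}+\theta_{k'}\hat e_m-w_{k'}^o)+\eta p\sum_{\ell\in\cN_{k'}}\bar g_{k'\ell}&=0 &&\text{if $k'$ is a probe of an $m$-cluster}.\label{eq:modelprobe}
\end{align}
Here $\cI_k$ is the set of $m$ such that $k$ anchors a probe of an $m$-cluster. The scalars $\theta_{k'}$ are the only unknowns. When they are bounded by $1$, all local models have norm at most $C$.

\subsection{Two indistinguishable hypotheses}

Let $\omega=\sqrt{8\ln N}$, and let $\epsilon\in(0,1)$ be a small constant. For now we assume that $N$ exceeds a constant depending on $\epsilon$, and that
\begin{equation}
\label{eq:conditions}
N\le\epsilon K,\qquad N^{1/d}\sigma\omega\le\epsilon\eta .
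\end{equation}
We define the amplitude
\begin{equation}
\label{eq:amplitude}
A=\epsilon\min\left\{\eta,\ \frac{\sigma N^{1/q}}{\omega^2}\right\},\qquad\text{so that}\qquad Ar^{-T}\le\frac{\epsilon\sigma}{\omega^2}\quad\text{and}\quad\sigma\omega\le A .
\end{equation}
Hypothesis $\iota\in\{0,1\}$ will displace the core agents by $A_\iota x^{(k)}$, where $A_0=0$ and $A_1=A$.

Let $\varphi$ be the standard Gaussian density. For $|\beta|\le1/2$, let $\pi_\beta$ be the law with density
\[
\frac1\sigma\,\varphi\!\left(\frac\theta\sigma\right)\left[1+\beta\left(\cos\frac{\omega\theta}{\sigma}-e^{-\omega^2/2}\right)\right].
\]
The bracket lies in $[0,2]$, and the density integrates to one. For $\btheta\sim\pi_\beta$,
\begin{equation}
\label{eq:gap}
\expec(-\btheta)_+=\varpi+\beta\sigma\Gamma,\qquad
\Gamma\triangleq\int_0^\infty t\varphi(t)\left(\cos\omega t-e^{-\omega^2/2}\right)dt=-\frac{\varphi(0)+o(1)}{\omega^2}
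\end{equation}
as $\omega\to\infty$. The last equality follows from two integrations by parts and the Riemann--Lebesgue lemma.

Under both hypotheses the $\btheta_{k'}$ are independent. Under hypothesis $0$ they have law $\pi_0$. Under hypothesis $1$ the probes of the outer cluster $\cC$ have law $\pi_{\beta_\cC}$, where $\beta_\cC$ is chosen as follows. For an agent $k$ of an $m$-cluster $\cC$, define
\begin{equation}
\label{eq:residual}
\brho_{k,m}=A_\iota[H_kx^{(k)}]_m+\kappa_m\left[(A_\iota x_\cC-\btheta_{k'})_+-\varpi\right],
\end{equation}
where the second term is present only when $k$ anchors a probe $k'$ of $\cC$. We require that, under both hypotheses,
\begin{equation}
\label{eq:centered}
\expec\sum_{k\in\cC}\brho_{k,m}=0\qquad\text{for every outer $m$-cluster }\cC .
\end{equation}
For $\iota=0$ this follows from~\eqref{eq:gap}. For $\iota=1$, the left side is continuous in $\beta_\cC$. By~\eqref{eq:gap} it equals $\kappa_m\beta_\cC\sigma\Gamma$ times the number of probes, up to an error of at most $CNAr^{-T}\le C\epsilon N\sigma/\omega^2$. For small $\epsilon$ it therefore has opposite signs at $\beta_\cC=\pm1/2$. We let $\beta_\cC$ be a zero.

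We claim that the laws $\mathbb{P}_0$ and $\mathbb{P}_1$ of the complete data under the two hypotheses satisfy
\begin{equation}
\label{eq:tv}
\operatorname{TV}(\mathbb{P}_0,\mathbb{P}_1)\le C/N .
\end{equation}
The data are independent across agents, and only those of the probes depend on the hypothesis. Fix a probe and condition on its regressors. After known terms are subtracted, its outputs have law $\cN(\theta u,I_n)$, where $u=\col\{\bu_{k',i}^\top\hat e_m\}_{i=1}^n$. We have $\|u\|^2\le nM\,\hat e_m^\top H^0\hat e_m=nM\kappa_m\le\sigma^{-2}$. The outputs can thus be generated from a single observation $\boldsymbol{o}\sim\cN(\theta,\sigma^2)$, by adding to $\boldsymbol{o}u$ an independent $\cN(0,I_n-\sigma^2uu^\top)$ vector. It suffices to compare the laws of $\boldsymbol{o}$. Under $\pi_0$, the conditional law of $\btheta/\sigma$ given $\boldsymbol{o}$ is Gaussian with variance $1/2$. Hence the likelihood ratio of $\boldsymbol{o}$ under $\pi_\beta$ and $\pi_0$ differs from $1$ by
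\[
|\beta|\,\Big|\expec_{\pi_0}[\cos(\omega\btheta/\sigma)\mid\boldsymbol{o}]-e^{-\omega^2/2}\Big|\le e^{-\omega^2/4}=N^{-2}.
\]
Summing over at most $CN$ probes proves~\eqref{eq:tv}.

\subsection{Location of the regularized minimizer}

Let $\mathcal{G}$ be the event that
\begin{equation}
\label{eq:good}
|\btheta_{k'}|\le\sigma\omega\ \text{ for all probes},\qquad
\Big|\sum_{k\in\cC}\brho_{k,m}\Big|\le\sigma\omega\sqrt N\ \text{ for all outer clusters}.
\end{equation}
The first condition fails with probability at most $CNe^{-\omega^2/2}$. Each sum in the second condition is centered, by~\eqref{eq:centered}, and has variance at most $CN\sigma^2$. By Chebyshev's inequality, $\mathcal{G}$ has probability at least $1-C/\omega^2$ under each hypothesis.

We show that, on $\mathcal{G}$, the minimizer $\cw^o_\eta$ is close to the point $\cw^\iota$ with blocks
\begin{equation}
\label{eq:candidate}
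w^\iota_k=\bar w_k+A_\iota x^{(k)},\qquad
w^\iota_{k'}=\bar w_{k'}+\max\{\btheta_{k'},A_\iota x_\cC\}\,\hat e_m .
\end{equation}
The first formula is for core and idle agents, and the second is for a probe $k'$ of an $m$-cluster $\cC$. All displacements from $\{\bar w_k\}$ are at most $CA\le C\epsilon<1/2$. We build a small subgradient~\eqref{eq:subgradient} at $\cw^\iota$ by choosing $[g_{k\ell}]_m$ on three kinds of links.

\emph{Links between different classes.} The sign of $[w^\iota_k-w^\iota_\ell]_m$ is that of $[\bar w_k-\bar w_\ell]_m$, so we keep $[\bar g_{k\ell}]_m$.

\emph{Links between a probe $k'$ and its cluster.} The $m$-th entry of the difference equals $(\btheta_{k'}-A_\iota x_\cC)_+\ge0$, so the value $1$ is a valid subgradient. We keep it on all such links except the link to the anchor $k$, where we set
\[
[g_{k'k}]_m=-[g_{kk'}]_m=1-\frac{\kappa_m(A_\iota x_\cC-\btheta_{k'})_+}{\eta p}.
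\]
This lies in $[-1,1]$ for small $\epsilon$, and it differs from $1$ only when the difference across the link is zero. By~\eqref{eq:direction} and~\eqref{eq:modelprobe}, the block of~\eqref{eq:subgradient} now vanishes at every probe. By~\eqref{eq:modelcore}, it vanishes at every idle agent. At a core agent $k$, its $m$-th entry is so far $\brho_{k,m}$ for $m\in\cI$, and zero for $m\notin\cI$.

\emph{Links inside an $m$-cluster $\cC$ of index $l$.} The differences are zero, so any value in $[-1,1]$ is allowed. We apply Lemma~\ref{lem:routing} to $\{\brho_{k,m}\}_{k\in\cC}$ and set $[g_{k\ell}]_m=-\phi_{k\ell}/(\eta p)$. For an outer cluster, \eqref{eq:conditions}, \eqref{eq:amplitude} and~\eqref{eq:good} give $|\phi_{k\ell}|\le CN^{1/d}\sigma\omega\le C\epsilon\eta$. For any other cluster, since $R_lr^{-l}$ is monotone in $l$,
\[
|\phi_{k\ell}|\le CR_l\,Ar^{-l}\le C\max\{A,\ N^{1/d}Ar^{-T}\}\le C\epsilon\eta .
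\]
The choice is therefore valid for small $\epsilon$. It replaces each $\brho_{k,m}$ by its mean over the cluster.

These means vanish on balanced clusters, by~\eqref{eq:clusterbalance}. The inner clusters contribute at most $CA^2$ to the squared norm of the subgradient. By~\eqref{eq:good}, each outer cluster contributes at most $\sigma^2\omega^2N/|\cC|\le CA^2$. Since $J^{\rm glob}$ is $\nu$-strongly convex, there is a constant $C_1$, independent of $T$, such that
\begin{equation}
\label{eq:location}
\|\cw^o_\eta-\cw^\iota\|\le C_1A\qquad\text{on $\mathcal{G}$, under hypothesis $\iota$}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Since $q>2$, we can fix a constant level $j_0$ with $|Q_{j_0}|r^{-2j_0}\ge16C_1^2$. For large $N$ we have $j_0\le T$. Let $\cS$ be the set of core agents of level $j_0$, so that $|\cS|\le C$. The restrictions of $\cw^0$ and $\cw^1$ to $\cS$ are deterministic. Because $\|x^\tau\|\ge1$, they are at distance at least $4C_1A$ from each other.

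Given an estimator, consider the test that selects the hypothesis whose restriction is nearest to $\{\widehat\bw_k\}_{k\in\cS}$. By~\eqref{eq:tv}, this test errs with probability at least $1/2-C/N$ under one of the hypotheses. By~\eqref{eq:location}, an error on $\mathcal{G}$ implies
\[
\sum_{k\in\cS}\|\widehat\bw_k-w^o_{k,\eta}\|^2\ge C_1^2A^2 .
\]
For large $N$, this inequality and $\mathcal{G}$ thus hold together with probability at least $1/4$ under that hypothesis. The event $\mathcal{G}$ depends only on $\{\btheta_{k'}\}$. Hence some value of $\{\theta_{k'}\}$ in $\mathcal{G}$, for which the local models are bounded by $C$, satisfies
\begin{equation}
\label{eq:risk}
\max_{k\in\cS}\expec\|\widehat\bw_k-w^o_{k,\eta}\|^2\ge\frac{C_1^2A^2}{4|\cS|}\ge cA^2 .
\end{equation}

It remains to choose $T$. Let $N_0=\min\{K,(n\eta^2)^{d/2}\}$, and let $T$ be the largest integer with $N=r^{qT}\le N_0/(\ln N_0)^d$. When $N_0$ exceeds a constant, $N$ is as large as required and~\eqref{eq:conditions} holds. Since $q<q'$, we then also have $N^{1/q}/\omega^2\ge N_0^{1/q'}$. By~\eqref{eq:amplitude},
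\[
A^2\ge c\min\{\eta^2,\,N_0^{2/q'}/n\}=c\,\cE_{q'} .
\]
Together with~\eqref{eq:risk}, this proves~\eqref{eq:lower}.\hfill\qed

\section{Optimal rates and illustrative examples}

\subsection{Optimal rates}

For any $2\le q<q^\star<q'$, Theorems~\ref{thm:upper} and~\ref{thm:lower} place the minimax error of the worst agent between $c\,\cE_{q'}$ and $C\cE_q$. In the worst case, a fusion center with access to all raw data therefore has no polynomial advantage over strategy~\eqref{eq:algorithm}. If $d>q^\star$ and $K\ge(n\eta^2)^{d/2}$, we may take $q'=d$, and the minimax error is of order $\eta^2$ with no loss in the exponent.

We now express this for constant step-sizes. Let $\eta=\mu^\alpha$ and $h(t)=|t|$. We call $\vartheta>0$ \emph{attainable in dimension $d$} if the following holds for every range and every bound on the local models. Some strategy, centralized or not, that reads one sample per agent and iteration satisfies
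\begin{equation}
\label{eq:guarantee}
\max_k\expec\|\bwt_{k,i}\|^2\le C\left[(1-c\mu)^i+\mu^\vartheta\right]
\end{equation}
for all $i$ and all small $\mu$, on all MSE networks~\eqref{eq:data} over $d$-dimensional grids of that range, uniformly in $K$.

\begin{corollary}[Best size-free guarantee]
\label{cor:rate}
Let $0\le\alpha<1/2$, and let $\vartheta^\star$ be given by~\eqref{eq:exponent}. Every positive $\vartheta<\vartheta^\star$ is attained by strategy~\eqref{eq:algorithm}. No $\vartheta>\vartheta^\star$ is attainable.
\end{corollary}
\begin{proof}
For the first claim, initialize at zero and apply~\eqref{eq:upper} with $R=1$ or $R=\eta/\sqrt\mu$, taking $q$ close to $q^\star$. For the second, stop a strategy satisfying~\eqref{eq:guarantee} at time $n=\lceil\vartheta\ln(1/\mu)/(c\mu)\rceil$. This gives an estimator with error at most $2C\mu^\vartheta$ for every $K$. If $q^\star<\infty$, Theorem~\ref{thm:lower} with large $K$ and $\mu\to0$ yields $\vartheta\le1-(1-2\alpha)\min\{1,d/q'\}$ for each $q'>q^\star$. If $q^\star=\infty$, then $\vartheta^\star=1$, and the claim follows from the classical lower bound $c/n$ for a single agent.
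\end{proof}

Two consequences follow. First, whenever $q^\star<\infty$, a size-free $O(\mu)$ guarantee requires $\alpha\ge1/2$, in every dimension. Second, for fixed $\eta$ the optimal exponent is $(1-d/q^\star)_+$. Since $q^\star>2$, it is always positive for $d\le2$. For $d>q^\star$, the worst-case error over all network sizes stays of order $\eta^2$ however many samples each agent collects.

The loss affects only a small fraction of the agents, since~\eqref{eq:average} makes the average mean-square error $O(\mu)$. It is also specific to non-smooth regularization. For $h(t)=t^2/2$ and the data~\eqref{eq:data},
\[
\cw^o_\eta=\left(\diag\{H_k\}+\eta\,\mathcal{L}\otimes I_M\right)^{-1}\col\{\expec\,\bu_{k,i}\by_k(i)\},
\]
where $\mathcal{L}$ is the weighted graph Laplacian. The inverse has norm at most $1/\nu$. Replacing the expectations by sample means gives an unbiased estimator with covariance at most $(C/n)I$. Every agent then has error $O(1/n)$, on every graph.

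\subsection{Examples of critical exponents}

\begin{example}[Weakly correlated features]
\label{ex:dominant}
Suppose that $H_{mm}\ge\sum_{m'\ne m}|H_{mm'}|$ for all $m$ and all $H\in\cH$. By Young's inequality and symmetry,
\[
\sum_m\sum_{m'\ne m}|H_{mm'}||x_m|^{q-1}|x_{m'}|\le\sum_m|x_m|^q\sum_{m'\ne m}|H_{mm'}|\le\sum_mH_{mm}|x_m|^q .
\]
Lemma~\ref{lem:interval} then gives $q^\star=\infty$. If the noise has all moments, every agent reaches $O(\mu^{\vartheta})$ for each $\vartheta<1$, at fixed $\eta$ and in every dimension. This covers scalar tasks and the white regressors simulated in~\cite{zgheib2025}.
\end{example}

\begin{example}[Bounded condition number]
Let $M\ge2$ and $\cH=\{H: I_M\le H\le\varkappa I_M\}$. This set is invariant under permutations of the entries, so by averaging we may take equal weights in~\eqref{eq:admissible}. For any vectors $x$ and $y$,
\[
\min_{H\in\cH}y^\top Hx=\frac{\varkappa+1}{2}\,y^\top x-\frac{\varkappa-1}{2}\,\|x\|\|y\| .
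\]
Hence $q$ is admissible exactly when
\begin{equation}
\label{eq:conditionnumber}
\frac{\varkappa-1}{\varkappa+1}<\min_{x\ne0}\frac{\|x\|_q^q}{\|x\|_2\,\|x\|_{2q-2}^{q-1}} .
\end{equation}
The right side is less than $1$ for every $q>2$, so $q^\star\to2$ as $\varkappa\to\infty$. Moreover,
\[
q^\star=\infty\quad\Longleftrightarrow\quad\varkappa\le\frac{\sqrt M+1}{\sqrt M-1}.
\]
For sufficiency, take $y=e_m$ and a vector of signs $x$ with $x_m=1$, which shows that Example~\ref{ex:dominant} applies. For necessity, take $x=\col\{1,t,\ldots,t\}$ in~\eqref{eq:conditionnumber}, let $q\to\infty$, and then let $t\uparrow1$. With $M=9$ features, a size-free $O(\mu)$ guarantee at fixed $\eta$ is thus impossible as soon as condition numbers above $2$ are allowed.
\end{example}

\begin{example}[Common correlation matrix]
Let $M=5$, and let $\cH$ consist of the single matrix $0.1I_5+0.9\,\mathbf{1}\mathbf{1}^\top$. The weights may again be taken equal to one. For $q=3$ and $x=\col\{3,-1,-1,-1,-1\}$, the sum in~\eqref{eq:admissible} equals $3.1-4.5<0$. By continuity and Lemma~\ref{lem:interval}, $q^\star<3$. On large three-dimensional grids of a suitable fixed range, no estimator of $\cw^o_\eta$ then has a worst-case, worst-agent error of smaller order than $\eta^2$.
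\end{example}

\section{Conclusion}

We identified the exponents that govern agent-wise learning of the $\ell_1$-regularized multitask solution in large networks. They depend on the costs only through $q^\star$, and a streaming strategy with one broadcast per iteration attains them. The $O(\mu+\eta^2)$ guarantee of~\cite{zgheib2025} can be improved by a power when $d<q^\star$ and $\alpha<1/2$, and it is optimal among all algorithms when $d>q^\star$.

The lower bound is a worst-case statement about the local models, and it uses a communication range that depends on $\cH$, $d$ and $q'$. We have not determined the rates for nearest-neighbor grids or for randomly drawn tasks, nor the sub-polynomial factors at $q=q^\star$. Co-regularizers that do not act entry-wise, such as the $\ell_2$-norm of~\cite{hallac2015}, also remain to be studied.

\appendices

\section{Proofs of Lemmas~\ref{lem:interval} and~\ref{lem:balance}}
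\label{app:exponent}

\begin{proof}[Proof of Lemma~\ref{lem:interval}]
We use the interpolation theorem of Stein and Weiss~\cite{stein1958} in the following form. Let $P$ be a positive diagonal matrix, let $s\in[0,1]$, and let $1/q_s=(1-s)/2+s/q$. Then every square matrix $X$ satisfies
\begin{equation}
\label{eq:steinweiss}
\|P^sXP^{-s}\|_{q_s\to q_s}\le\|X\|_{2\to2}^{1-s}\,\|PXP^{-1}\|_{q\to q}^{s}.
\end{equation}
The norms are taken over complex vectors, and for a real matrix they equal the corresponding real norms.

Let $P=\diag\{a_m^{1/q}\}$, $H\in\cH$ and $t\ge0$. The non-strict form of~\eqref{eq:admissible} gives $\|Pe^{-tH}P^{-1}\|_{q\to q}\le1$. We also have $\|e^{-tH}\|_{2\to2}\le e^{-\nu t}$. By~\eqref{eq:steinweiss},
\[
\|P^se^{-tH}x\|_{q_s}\le e^{-(1-s)\nu t}\|P^sx\|_{q_s}.
\]
Raising this to the power $q_s$ and differentiating at $t=0$ shows that $q_s$ is admissible for every $s<1$, with weights $a_m^{sq_s/q}$.

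Finally, \eqref{eq:admissible} holds for $q=2$ with unit weights. By continuity, and by compactness of $\cH$ and of the unit sphere, it also holds for slightly larger $q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Join two indices $m$ and $m'$ when $H_{mm'}\ne0$ for some $H\in\cH$. For a connected component $\cI$ of this graph, a vector $x$ supported on $\cI$, and $H\in\cH$, define
\[
F(x,H)=\col\left\{|x_m|^{q-2}x_m[Hx]_m\right\}_{m\in\cI}\in\mathbb{R}^{\cI}.
\]
We claim that, for some component $\cI$, no non-zero $a\in\mathbb{R}^\cI$ satisfies $a^\top F(x,H)\ge0$ for all such $x$ and $H$.

Suppose, on the contrary, that each component has such a vector $a$. Taking $x=e_m$ gives $a_m\ge0$. If some entry of $a$ vanishes, connectedness provides $m$, $m'$ and $H$ with $a_m>0=a_{m'}$ and $H_{mm'}\ne0$. Then $a^\top F(e_m+te_{m'},H)=a_m(H_{mm}+tH_{mm'})$ is negative for some $t$, which is impossible. So all entries are positive. Joining the vectors of all components gives positive weights for which~\eqref{eq:admissible} holds non-strictly. Lemma~\ref{lem:interval} then gives $q^\star\ge q$, a contradiction.

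Fix a component as in the claim. By compactness of the unit sphere of $\mathbb{R}^\cI$, there are finitely many pairs $(x^\tau,H^\tau)$ such that
\begin{equation}
\label{eq:spanning}
\min_{\|a\|=1}\ \max_\tau\ \left\{-a^\top F(x^\tau,H^\tau)\right\}>0 .
\end{equation}
This inequality survives small perturbations of the $x^\tau$. We may therefore assume that $x^\tau_m\ne0$ and that $\ln|x^\tau_m|$ is rational for all $m\in\cI$. All these moduli are then integer powers of one number $r>1$. Multiplying all the $x^\tau$ by a common power of $r$ makes the exponents non-negative. Properties 1 and 2 follow.

By~\eqref{eq:spanning} and the separation theorem, the vectors $F^\tau=F(x^\tau,H^\tau)$ generate $\mathbb{R}^\cI$ as a convex cone. Writing $-\sum_\tau F^\tau$ as a non-negative combination of them gives $\lambda_\tau\ge1$ with $\sum_\tau\lambda_\tau F^\tau=0$. Add the triples $(-x^\tau,H^\tau,\lambda_\tau)$ to the list. For a given $m$ and a given sign, exactly one of $x^\tau$ and $-x^\tau$ enters the sum~\eqref{eq:balance}, and it contributes $\pm\lambda_\tau[F^\tau]_m$ with that sign. This proves property 3.

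Finally, multiply all weights by $10$, and replace each triple by $\lfloor\lambda_\tau\rfloor$ copies of weight $\lambda_\tau/\lfloor\lambda_\tau\rfloor\in[1,1.1]$.
\end{proof}

\section{Proof of Lemma~\ref{lem:routing}}
\label{app:routing}

We view $\phi_{k\ell}$ as an amount sent from $k$ to $\ell$. After subtracting the mean, we may assume that $\sum_k\rho_k=0$. Let $\rho_{\max}=\max_k|\rho_k|$.

The cluster consists of at most $C$ groups. Each group occupies a cube of side at most $CR_l$, and all these cubes share at least $cR_l^d$ sites. Choose one group as a reference. Every other group sends its total, which is at most $CR_l^d\rho_{\max}$ in modulus, to the reference group in equal parts at the shared sites. These amounts are at most $C\rho_{\max}$. They leave on each group a function with zero sum that is bounded by $C\rho_{\max}$.

On a path, a function can be replaced by its mean by sending along each link the partial sum of its deviations from the mean. Inside each group, we do this on all lines parallel to the first axis, then on all lines parallel to the second axis, and so on. The $d$ stages use disjoint sets of links and never increase the maximum modulus of the function. The amounts sent are therefore at most $CR_l\rho_{\max}$. After the last stage the function is constant on the group, and hence zero.\hfill\qed

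\end{document}
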